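\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\allowdisplaybreaks

\begin{document}

\title{Memoryless Stabilization of Linear Systems with Multiple Input Delays:
Infinite-Dimensional Plants and Unbounded Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhou and Cong proved that a controllable finite-dimensional plant with
imaginary spectrum and finitely many input delays is stabilized by a static
gain, the truncated pseudo-predictor feedback (TPPF). We extend this theorem to
Hilbert spaces, with bounded input operators, and to unbounded delays. First,
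for finitely many delays and any strongly continuous group whose reduced pair
is exactly controllable, we give a closed-form static gain of norm $O(\gamma)$
that lowers the growth exponent by exactly $\gamma$, for every $\gamma$ below
an explicit threshold. It follows that a static gain stabilizes a plant with
nonpositive growth bound if and only if some open-loop control does, under a
splitting condition that holds for subexponential groups, normal generators and
quasi-compact semigroups. Second, suppose that the generator is that of a
bounded group plus a commuting nilpotent operator, as is every matrix with
imaginary spectrum. Then the TPPF itself tolerates unbounded delays of finite
total variation, with no moment or decay condition. The controllability
hypothesis needed for this is also necessary in finite dimensions. The second
result is applied to consensus on a fixed directed graph.
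\end{abstract}

\section{Introduction}

An input delay can be compensated by a controller that stores the past input.
For some plants a constant gain on the present state is enough, and such a gain
is much easier to implement. This paper enlarges the class of those plants.
Consider
\begin{equation}
\dot x(t)=Ax(t)+\sum_{i=1}^{p}B_iu(t-\tau_i),\qquad
0\le\tau_1\le\dots\le\tau_p=h. \label{sys}
\end{equation}
When $A$ and the $B_i$ are matrices, three designs are in common use.

\begin{itemize}
\item[A.] Predictor feedback \cite{artstein} adds an integral of the past input
to the state. This reduces (\ref{sys}) to the delay-free pair $(A,B)$, where
\begin{equation}
B=\sum_{i=1}^{p}\e^{-A\tau_i}B_i. \label{B}
\end{equation}

\item[B.] Truncated predictor feedback \cite{linfang,zld} omits the integral
and uses a low gain, such as $F=-B^{*}P$ with $P>0$ solving
\begin{equation}
A^{*}P+PA-PBB^{*}P=-\gamma P. \label{are}
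\end{equation}

\item[C.] Pseudo-predictor feedback \cite{zhou14} predicts along the desired
closed loop. Zhou and Cong \cite{zc} carried this idea over to several delays
and obtained the TPPF
\begin{equation}
u(t)=Kx(t),\qquad K=F\e^{(A+BF)\tau}\e^{-A\tau}, \label{tppf}
\end{equation}
with $\tau=\tau_1+\dots+\tau_p$. Their main result \cite[Theorem 1]{zc} states
that (\ref{tppf}) stabilizes (\ref{sys}) for all sufficiently small $\gamma>0$,
provided that $(A,B)$ is controllable and $A$ has only imaginary eigenvalues.
\end{itemize}

Other work in this line treats time-varying delays \cite{zl14}, unknown delays
\cite{weilin,zz25}, mildly unstable plants with one delay \cite{yoonlin}, and
infinite distributed delays under decay conditions on the kernel
\cite{xlf18,xlf19}. All of it concerns finite-dimensional plants. For partial
differential equations, the designs known to us keep a predictor
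\cite{krstic,pt19}, need an undelayed damping term that dominates the delayed
one \cite{np06}, or apply to particular equations and delays \cite{wgk11}. The
low gain argument of \cite{zc} does not carry over to general groups, since the
gain given by (\ref{are}) need not tend to zero with $\gamma$, even for groups
of linear growth (Section \ref{ex2}).

We prove the following results. The delays are constant and known, and the
input operators are bounded.

\begin{enumerate}
\item Let $A$ generate any strongly continuous group on a Hilbert space, and let
$(A,B)$ be exactly controllable. Theorem \ref{th1} gives a static gain of norm
$O(\gamma)$ that lowers the growth exponent of (\ref{sys}) by exactly $\gamma$,
for all $\gamma$ below an explicit $\gamma^{*}$. No Riesz basis, compactness or
polynomial bound is assumed, and exponentially unstable plants with growth bound
below $\gamma^{*}$ are covered.

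\item Let $A$ have nonpositive growth bound and satisfy the splitting condition
in Assumption \ref{a2}. Theorem \ref{th2} shows that a static gain stabilizes
(\ref{sys}) if and only if the plant can be stabilized at all.

\item Let $A$ be the generator of a bounded group plus a commuting nilpotent
operator. Theorem \ref{th3} shows that the TPPF stabilizes the plant for any
delay kernel of finite total variation on $[0,\infty)$, under a controllability
condition that is also necessary in finite dimensions. The mean delay may be
infinite, and the analogue of (\ref{B}) may diverge. This theorem contains
\cite[Theorem 1]{zc}. Theorem \ref{th4} is its consensus version.
\end{enumerate}

Several ideas are borrowed. The integral delay system in Proposition \ref{p1}
is modeled on those of \cite{zhou14,zc}. Exact pseudo-predictors are the special
solutions of the theory of small delays \cite{driver}, and are related to the
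characteristic matrix equation of \cite{fp86}. Making a delay-free closed loop
similar to $A-\gamma I$ is the aim of Fredholm backstepping \cite{cl14}. The
Gramian form of (\ref{are}) in Hilbert space goes back to
\cite{slemrod,urquiza}. What we add is the construction (\ref{YZ})--(\ref{K}) of
the gain from a null control, and the approximate model reduction of Lemma
\ref{l3}.

Section \ref{s2} fixes the setting. Sections \ref{s3} and \ref{s4} treat bounded
and unbounded delays, and Section \ref{s5} treats consensus. Examples and
conclusions are in Sections \ref{s6} and \ref{s7}. The lemmas are proved in the
appendix.

\textbf{Notation:} The state space $\mathbf H$ and the input space $\mathbf U$
are real separable Hilbert spaces. The strongly continuous semigroup generated
by $A$ is $\e^{At}$, and $\omega(A)=\lim_{t\to\infty}t^{-1}\ln\|\e^{At}\|$ is
its growth bound. Solutions are mild solutions, and operator integrals are
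strong integrals. A superscript $*$ on an operator is the adjoint, $f*g$ is a
convolution, and $\delta_\theta$ is the unit mass at $\theta$. The letter $C$
denotes positive constants that may change from line to line.

\section{System Description and Problem Formulation}\label{s2}

In (\ref{sys}), let $A$ generate a semigroup on $\mathbf H$, and let
$B_i:\mathbf U\to\mathbf H$ be bounded. An initial datum $\psi$ consists of
$x(0)$ and a bounded Borel input history, with
$\|\psi\|=\|x(0)\|+\sup_{t<0}\|u(t)\|$. We look for a bounded operator $K$ such
that $u(t)=Kx(t)$, $t\ge0$, stabilizes the plant. The closed loop is a linear
Volterra equation and has a unique continuous solution. Its \emph{exponent} is
\[
\omega_K=\inf\{\alpha:\ \text{for some $C$, }
\|x(t)\|\le C\e^{\alpha t}\|\psi\|\text{ for all $\psi$ and all }t\ge0\}.
\]
Thus $\omega_K<0$ means exponential stability.

If $A$ generates a group, the pair $(A,B)$ is \emph{exactly controllable on
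$[0,T]$} when the map $u\mapsto\int_0^T\e^{-At}Bu(t)\dd t$ sends
$L^2(0,T;\mathbf U)$ onto $\mathbf H$. Equivalently, the Gramian
\begin{equation}
W=\int_0^T\e^{-At}BB^{*}\e^{-A^{*}t}\dd t \label{W}
\end{equation}
has a bounded inverse. The pair is \emph{exactly controllable} if this holds
for some $T$.

The first assumption below is necessary for exponential stabilization by any
controller. The second replaces the hypothesis on the eigenvalues of $A$.

\begin{assumption}\label{a1}
For every $x(0)\in\mathbf H$, with zero input history, there is
$u\in L^2(0,\infty;\mathbf U)$ such that the solution of (\ref{sys}) belongs to
$L^2(0,\infty;\mathbf H)$.
\end{assumption}

\begin{assumption}\label{a2}
We have $\omega(A)\le0$. Moreover, for every $\sigma>0$ there is a bounded
projection $\Pi$, commuting with the semigroup, with two properties. On
$\ker\Pi$ the semigroup is exponentially stable. On $\Pi\mathbf H$ it extends
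to a group whose generator $A_c$ satisfies $\omega(-A_c)\le\sigma$.
\end{assumption}

\begin{remark}\label{r1}
Assumption \ref{a2} holds in each of the following cases.
\begin{itemize}
\item[(a)] $A$ generates a subexponential group, that is, $\omega(A)\le0$ and
$\omega(-A)\le0$. Take $\Pi=I$. For matrices this is the eigenvalue hypothesis
of \cite{zc}.
\item[(b)] $A$ is normal with spectrum in the closed left half-plane. Take the
spectral projection for $\{\operatorname{Re}s\ge-\sigma\}$.
\item[(c)] The semigroup is quasi-compact and $\omega(A)\le0$. Take the
finite-rank projection for the imaginary eigenvalues \cite[Section V.3]{en}.
\end{itemize}
\end{remark}

\section{Stabilization by Exact Pseudo-Predictor Feedback}\label{s3}

In Sections \ref{s31} and \ref{s32}, $A$ generates a group and
$\mathbf H\ne\{0\}$, so that $\omega(A)$ is finite.

\subsection{Exact Pseudo-Predictors}\label{s31}

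The virtual closed loop $\e^{(A+BF)t}$ behind (\ref{tppf}) only approximates
the true closed loop. We use a group that solves it exactly.

\begin{definition}
A strongly continuous group $E(t)$ on $\mathbf H$ is an \emph{exact
pseudo-predictor} for $K$ if, for every $x_0\in\mathbf H$, the functions
$x(t)=E(t)x_0$ and $u(t)=Kx(t)$ solve (\ref{sys}) on the whole real line.
\end{definition}

\begin{proposition}\label{p1}
Let $E$ be an exact pseudo-predictor for $K$, with growth bound $\omega_E$. Put
$R(s)=\sum_{i:\,\tau_i>s}B_iKE(s-\tau_i)$. If
\begin{equation}
q:=\int_0^h\|R(s)\|\e^{-\omega_Es}\dd s<1, \label{q}
\end{equation}
then $\omega_K=\omega_E$.
\end{proposition}

\begin{proof}
Let $\Gamma=\sum_iB_iKE(-\tau_i)$. By definition,
$E(t)=\e^{At}+\int_0^t\e^{A(t-s)}\Gamma E(s)\dd s$. Hence $E$ is generated by
the bounded perturbation $A+\Gamma$ of $A$.

Take any closed-loop solution and set
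$\rho(t)=\sum_iB_iu(t-\tau_i)-\Gamma x(t)$. Then $\dot x=(A+\Gamma)x+\rho$, so
\begin{equation}
x(t)=E(t-t_0)x(t_0)+\int_{t_0}^tE(t-s)\rho(s)\dd s,\qquad t\ge t_0\ge0.
\label{voc}
\end{equation}
For $t\ge h$, take $t_0=t-\tau_i$ and apply $E(-\tau_i)$. This gives
\[
x(t-\tau_i)-E(-\tau_i)x(t)=-\int_0^{\tau_i}E(s-\tau_i)\rho(t-s)\dd s .
\]
Multiplying by $B_iK$ and summing over $i$, we get the integral delay system
\begin{equation}
\rho(t)=-\int_0^hR(s)\rho(t-s)\dd s,\qquad t\ge h. \label{ids}
\end{equation}

Let $m(t)=\|\rho(t)\|\e^{-\omega_Et}$, which is locally bounded. Gronwall's
inequality gives $m\le C\|\psi\|$ on $[0,h]$. By (\ref{ids}), for every $t_1$,
\[
\sup_{[0,t_1]}m\le\max\Big\{C\|\psi\|,\ q\sup_{[0,t_1]}m\Big\}.
\]
Since $q<1$, we have $m\le C\|\psi\|$ on $[0,\infty)$. Now (\ref{voc}) with
$t_0=0$ gives $\omega_K\le\omega_E$. Conversely, $E(t)x_0$ is a closed-loop
solution with $\|\psi\|\le C\|x_0\|$, so $\omega_K\ge\omega_E$.
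\end{proof}

\subsection{Derivation of the Gain and Stability of the Closed Loop}\label{s32}

Let $B$ be given by (\ref{B}), and let $(A,B)$ be exactly controllable on
$[0,T]$. Define
\begin{align}
G(t)&=-B^{*}\e^{-A^{*}t}W^{-1},&&0\le t\le T,\nonumber\\
X(t)&=\e^{At}+\sum_{i=1}^p\int_0^t\e^{A(t-s)}B_iG(s-\tau_i)\dd s,&&t\ge0,
\label{X}
\end{align}
and let both functions vanish for all other real $t$. Thus $X(t)x_0$ is the
response of (\ref{sys}) to the input $G(t)x_0$ from the state $x_0$. This input
is a null control: for $t\ge T+h$,
\[
X(t)=\e^{At}\Big(I+\int_0^T\e^{-As}BG(s)\dd s\Big)=0 .
\]

We would like to add the term $-\gamma x$ to the plant, but no actuator
provides it. The null control can imitate such a term, and along the group
$\e^{(A-\gamma)t}$ the imitation is a function of the present state. To make
this precise, put
\begin{equation}
Y=\gamma\int_0^{T+h}X(\theta)\e^{(\gamma-A)\theta}\dd\theta,\qquad
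Z=\gamma\int_0^{T}G(\theta)\e^{(\gamma-A)\theta}\dd\theta. \label{YZ}
\end{equation}

\begin{lemma}\label{l1}
If $I+Y$ is boundedly invertible, then $E(t)=(I+Y)\e^{(A-\gamma)t}(I+Y)^{-1}$
is an exact pseudo-predictor for
\begin{equation}
K=Z(I+Y)^{-1}. \label{K}
\end{equation}
\end{lemma}

The admissible range of $\gamma$ depends on three constants:
\begin{gather*}
c_1=\int_0^{T+h}\|X(\theta)\e^{-A\theta}\|\dd\theta,\qquad
c_2=\int_0^{T}\|G(\theta)\e^{-A\theta}\|\dd\theta,\\
c_3=\sum_{i=1}^p\|B_i\|\int_0^{\tau_i}\|\e^{-A(\tau_i-s)}\|\e^{-\omega(A)s}\dd s .
\end{gather*}

\begin{theorem}\label{th1}
Let $A$ generate a group, and let $(A,B)$ be exactly controllable on $[0,T]$,
with $B$ as in (\ref{B}). Let $\gamma^{*}$ be the positive root of
\begin{equation}
\gamma(c_1+c_2c_3)\e^{\gamma(T+h)}=1. \label{gstar}
\end{equation}
For every $\gamma\in(0,\gamma^{*})$ the gain (\ref{K}) is well defined, and
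\[
\omega_K=\omega(A)-\gamma,\qquad
\|K\|\le\frac{\gamma c_2\e^{\gamma T}}{1-\gamma c_1\e^{\gamma(T+h)}} .
\]
In particular, $u=Kx$ stabilizes (\ref{sys}) exponentially whenever
$\max\{0,\omega(A)\}<\gamma<\gamma^{*}$.
\end{theorem}

\begin{proof}
From (\ref{YZ}), $\|Y\|\le\gamma c_1\e^{\gamma(T+h)}<1$ and
$\|Z\|\le\gamma c_2\e^{\gamma T}$. Hence $I+Y$ is invertible and $\|K\|$ obeys
the stated bound. By Lemma \ref{l1}, $E$ is an exact pseudo-predictor for $K$.
It is similar to $\e^{(A-\gamma)t}$, so $\omega_E=\omega(A)-\gamma$.

Since $KE(t)=Z\e^{(A-\gamma)t}(I+Y)^{-1}$, the number in (\ref{q}) satisfies
\begin{align*}
q&\le\frac{\|Z\|}{1-\|Y\|}\sum_{i=1}^p\|B_i\|\int_0^{\tau_i}
\|\e^{-A(\tau_i-s)}\|\,\e^{\gamma(\tau_i-s)}\e^{(\gamma-\omega(A))s}\dd s\\
&\le\frac{\gamma c_2c_3\e^{\gamma(T+h)}}{1-\gamma c_1\e^{\gamma(T+h)}} .
\end{align*}
The last quotient is less than one for $\gamma<\gamma^{*}$, and Proposition
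\ref{p1} applies.
\end{proof}

\begin{remark}
The threshold cannot be increased by a factor of three in general. For the
scalar plant $\dot x=ax+u(t-h)$ we have $c_1\le T+h$ and $c_2c_3=h$. Taking $T$
small gives $\gamma^{*}>0.35/h$. On the other hand, no constant gain achieves
$\omega_K<a-1/h$ \cite{hayes}.
\end{remark}

\subsection{A Necessary and Sufficient Condition}

We use the following standard fact of linear quadratic theory
\cite[Section 6.2]{cz}. Let $\tilde B$ be bounded. If every initial state of
$\dot y=Ay+\tilde Bu$ admits $u\in L^2$ with $y\in L^2$, then
$\omega(A+\tilde B\tilde F)<0$ for some bounded $\tilde F$.

\begin{theorem}\label{th2}
Under Assumption \ref{a2}, the following statements about (\ref{sys}) are
equivalent.
\begin{itemize}
\item[(i)] Assumption \ref{a1} holds.
\item[(ii)] Some bounded static gain $K$ has $\omega_K<0$.
\item[(iii)] There are $C,\gamma_0>0$ such that, for each
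$\gamma\in(0,\gamma_0)$, some static gain satisfies $\|K\|\le C\gamma$ and
$\omega_K\le-\gamma$.
\end{itemize}
If $A$ generates a subexponential group, these statements are also equivalent
to exact controllability of $(A,B)$, with $B$ as in (\ref{B}).
\end{theorem}

\begin{proof}
The implications (iii)$\Rightarrow$(ii)$\Rightarrow$(i) are clear. Assume (i)
and put $\tilde B=\sum_i\e^{A(h-\tau_i)}B_i$. Given $x(0)=x_0$, take $u$ and $x$
from Assumption \ref{a1}. The function
\[
y(t)=\e^{Ah}x(t)+\sum_{i=1}^p\int_{t-\tau_i}^t\e^{A(t+h-\tau_i-s)}B_iu(s)\dd s
\]
belongs to $L^2$ and equals
$\e^{A(t+h)}x_0+\int_0^t\e^{A(t-s)}\tilde Bu(s)\dd s$. Thus, for
$\dot y=Ay+\tilde Bu$, every initial state $x_0$ has finite cost: apply zero
input for a time $h$, and then apply $u$. Hence there are $\tilde F$ and
$\beta>0$ with $\|\e^{(A+\tilde B\tilde F)t}\|\le C\e^{-\beta t}$.

Choose $\sigma\in(0,\beta)$ and the projection $\Pi$ of Assumption \ref{a2}. If
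$\Pi=0$, then $K=0$ gives (iii). Otherwise we follow Russell's argument
\cite{russell}. On $\Pi\mathbf H$ consider
\[
J=\e^{-A_cT}\Pi\,\e^{(A+\tilde B\tilde F)T}
=I+\int_0^T\e^{-A_cs}\Pi\tilde B\tilde F\e^{(A+\tilde B\tilde F)s}\dd s .
\]
Since $\sigma<\beta$, we have $\|J\|<1$ for large $T$. Then $J-I$ is onto, so
$(A_c,\Pi\tilde B)$ is exactly controllable on $[0,T]$. Moreover,
$\Pi\tilde B=\e^{A_ch}B_c$ with $B_c=\sum_i\e^{-A_c\tau_i}\Pi B_i$. Therefore
$(A_c,B_c)$ is exactly controllable as well.

Apply Theorem \ref{th1} to the equation for $\Pi x$. For small $\gamma$ it gives
$K_c$ with $\|K_c\|\le C\gamma$ and exponent $\omega(A_c)-\gamma\le-\gamma$.
Take $K=K_c\Pi$. The component $(I-\Pi)x$ obeys an exponentially stable
equation driven by the delayed inputs. Its exponent is therefore also at most
$-\gamma$ once $\gamma$ is smaller than the decay rate on $\ker\Pi$. This proves
(iii).

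For a subexponential group take $\Pi=I$. The argument above then shows that (i)
implies exact controllability of $(A,B)$, and Theorem \ref{th1} gives the
converse.
\end{proof}

\section{Truncated Pseudo-Predictor Feedback with Unbounded Delays}\label{s4}

\subsection{Derivation of the Feedback}

A \emph{kernel} is an expression $\mathrm d\cB(\theta)=\mathsf B(\theta)\dd\nu(\theta)$.
Here $\nu$ is a finite Borel measure on $[0,\infty)$, and $\mathsf B$ is a
bounded, strongly Borel measurable function whose values are operators from
$\mathbf U$ to $\mathbf H$. We write $|\cB|$ for the measure
$\|\mathsf B\|\dd\nu$ and call its mass the total variation of $\cB$. Consider
\begin{equation}
\dot x(t)=Ax(t)+\int_{[0,\infty)}\mathrm d\cB(\theta)\,u(t-\theta). \label{sysinf}
\end{equation}
This model includes (\ref{sys}), countably many pointwise delays, and all
integrable distributed delays. Initial data are as in Section \ref{s2}.

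Let $\mathcal K$ be the set of bounded nonnegative Borel functions on
$[0,\infty)$ that tend to zero. We call a closed loop \emph{uniformly
asymptotically stable} if $\|x(t)\|\le\vartheta(t)\|\psi\|$ for some
$\vartheta\in\mathcal K$ and all $\psi$.

\begin{assumption}\label{a3}
We have $A=S+\cN$, where $S$ generates a bounded group, and $\cN$ is a bounded
operator that commutes with this group and satisfies $\cN^n=0$ for some $n$.
\end{assumption}

Every matrix with imaginary spectrum satisfies Assumption \ref{a3}, with $S$
its semisimple part. So does every skew-adjoint operator.

The integral $\int\e^{-A\theta}\dd\cB(\theta)$ that corresponds to (\ref{B})
may diverge. We therefore predict with $S$ alone. In this section $B$ is any
operator of the form
\begin{equation}
B=\int_{[0,\infty)}\e^{-S\theta}\dd\cB(\theta)+\cN V, \label{B0}
\end{equation}
with $V$ bounded. One may always take $V=0$. For (\ref{sys}), the operator
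(\ref{B}) is of this form, because $\e^{-A\theta}-\e^{-S\theta}$ is $\cN$ times
a bounded operator. Put
\begin{equation}
Q(t)=\int_0^t\e^{-\gamma s}\e^{-As}BB^{*}\e^{-A^{*}s}\dd s,\qquad
P=Q(\infty)^{-1},\qquad F=-B^{*}P. \label{P}
\end{equation}
For matrices, $P$ is the positive definite solution of (\ref{are}).

\begin{lemma}\label{l2}
Let Assumption \ref{a3} hold, and let $(A,B)$ be exactly controllable. Fix
$\tau\ge0$ and a bounded operator $M$ on $\mathbf U$ with $M+M^{*}\ge I$. There
is $C$ such that the following hold for all $\gamma\in(0,1]$.
\begin{itemize}
\item[(a)] $P$ exists and $\|P\|\le C\gamma$.
\item[(b)] The group $\Phi$ generated by $A-BMB^{*}P$ satisfies
$\|P^{1/2}\Phi(t)x\|\le\e^{-\gamma t/2}\|P^{1/2}x\|$ for $t\ge0$. In
particular, $\|P\Phi(t)\|\le C\gamma\e^{-\gamma t/2}$.
\item[(c)] The gain in (\ref{tppf}) equals $(-B^{*}+\Theta)P$, where
$\|\Theta\|\le C\gamma$.
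\end{itemize}
\end{lemma}

An exact reduction of (\ref{sysinf}) to the pair $(A,B)$ is not available. The
next lemma gives a reduction with an arbitrarily small remainder. It is in the
spirit of Wiener's approximation lemma for Fourier transforms that vanish at a
point.

\begin{lemma}\label{l3}
Let Assumption \ref{a3} hold, and let $B$ satisfy (\ref{B0}). For every
$\varepsilon>0$ there are a kernel $\Delta$ of total variation at most
$\varepsilon$ and a bounded, compactly supported operator function $\phi$ on
$[0,\infty)$ with the following property. For every locally bounded Borel $u$
that vanishes for $t<0$, the function $v=\phi*u$ solves
\[
\dot v=Av+\cB*u-Bu-\Delta*u,\qquad v(0)=0 .
\]
\end{lemma}

\subsection{Stability of the Closed Loop}

\begin{theorem}\label{th3}
Let Assumption \ref{a3} hold, let $\cB$ be any kernel, and let $B$ satisfy
(\ref{B0}) with $(A,B)$ exactly controllable. Fix $\tau\ge0$ and a bounded $M$
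with $M+M^{*}\ge I$. Let $K$ be given by (\ref{tppf}) and (\ref{P}). Then there
is $\gamma_1>0$ such that (\ref{sysinf}) with $u=MKx$ is uniformly
asymptotically stable for all $\gamma\in(0,\gamma_1)$.

If $\mathbf H=\mathbf R^n$ and $\mathbf U=\mathbf R^m$, the controllability
hypothesis does not depend on $V$ and is equivalent to
\begin{equation}
\operatorname{rank}\Big[\lambda I-A,\ \int\e^{-\lambda\theta}\dd\cB(\theta)\Big]=n
\quad\text{for every eigenvalue $\lambda$ of $A$}. \label{hautus}
\end{equation}
If (\ref{hautus}) fails, no static gain makes (\ref{sysinf}) asymptotically
stable.
\end{theorem}

\begin{proof}
Collect the effect of the input history in
$g(t)=\int_{(t,\infty)}\mathrm d\cB(\theta)u(t-\theta)$. Then
\begin{equation}
\|g(t)\|\le|\cB|((t,\infty))\,\|\psi\|, \label{g}
\end{equation}
and the factor multiplying $\|\psi\|$ belongs to $\mathcal K$. From now on all
functions are extended by zero to $t<0$, so that $\dot x=Ax+\cB*u+g$.

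Let $\varepsilon>0$, to be fixed below, and take $\phi$ and $\Delta$ from Lemma
\ref{l3}. Set $z=x-\phi*u$ and $\xi=Px$. By Lemma \ref{l2}(c),
$u=M(-B^{*}+\Theta)\xi$. By Lemma \ref{l3}, $z(0)=x(0)$ and
\begin{align}
\dot z&=Az+Bu+\Delta*u+g=(A-BMB^{*}P)z+f,\label{z}\\
f&=BM\Theta\xi-BMB^{*}P(\phi*u)+\Delta*u+g. \label{f}
\end{align}

In the following estimates, $C$ does not depend on $\varepsilon$, $\phi$ or
$\gamma\in(0,1]$. Let $\kappa(t)=\gamma\e^{-\gamma t/2}$, whose integral is
$2$. We have $\|u(t)\|\le C\|\xi(t)\|$ and $\xi=Pz+P(\phi*u)$. Lemma \ref{l2}
and (\ref{z})--(\ref{f}) give the pointwise inequalities
\begin{align*}
\|\xi\|&\le C\kappa\|x(0)\|+C\kappa*\|f\|+C\gamma\|\phi\|*\|\xi\|,\\
\|f\|&\le C\big(\gamma\delta_0+\gamma\|\phi\|+|\Delta|\big)*\|\xi\|+\|g\| .
\end{align*}
Hence $\|\xi\|\le r+k*\|\xi\|$, where $r=C\kappa\|x(0)\|+C\kappa*\|g\|$ and
$k\ge0$ is an integrable function with
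\[
\int_0^\infty k(t)\dd t\le
C\Big(\varepsilon+\gamma+\gamma\int_0^\infty\|\phi(t)\|\dd t\Big).
\]
First choose $\varepsilon$ so that $C\varepsilon\le1/4$. This fixes $\phi$.
Then choose $\gamma_1\le1$ so that $\int k\le1/2$ for $\gamma<\gamma_1$. Since
$\xi$ is locally bounded, iteration gives
\[
\|\xi\|\le r+\Big(\sum_{j\ge1}k^{*j}\Big)*r ,
\]
and the sum is integrable.

By dominated convergence, $\mathcal K$ is closed under convolution with finite
positive measures. In view of (\ref{g}), each of $r$, $\|\xi\|$, $\|u\|$ and
$\|f\|$ is therefore bounded by $\|\psi\|$ times a member of $\mathcal K$ that
does not depend on $\psi$. For fixed $\gamma$, the group $\Phi$ decays
exponentially by Lemma \ref{l2}(b). So (\ref{z}) gives a bound of the same kind
for $z$, and then for $x=z+\phi*u$.

Now let the spaces be finite-dimensional, and write
$\hat\cB(\lambda)=\int\e^{-\lambda\theta}\dd\cB(\theta)$. If $w^{*}A=\lambda
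w^{*}$, then $w^{*}S=\lambda w^{*}$ and $w^{*}\cN=0$. Hence
$w^{*}B=w^{*}\hat\cB(\lambda)$, and (\ref{hautus}) is the Hautus test for
$(A,B)$. If it fails at $\lambda$, then $\lambda I-A-\hat\cB(\lambda)K$ has a
null vector $v\ne0$, whatever $K$ is. The real and imaginary parts of
$\e^{\lambda t}v$ are closed-loop solutions with bounded histories. At least
one of them does not tend to zero.
\end{proof}

\begin{remark}
Theorem 1 of \cite{zc} is the case of matrices and finitely many pointwise
delays, with $M=I$, $B$ as in (\ref{B}) and $\tau=\tau_1+\dots+\tau_p$. Theorem
\ref{th3} shows that every fixed horizon $\tau$ works. It also shows that, for
matrices, the gain can be built from $A$ and the values of $\hat\cB$ at the
eigenvalues of $A$. The bound $\gamma_1$ does depend on the whole kernel.
\end{remark}

\section{Application to the Consensus of Multi-Agent Systems}\label{s5}

Consider $N\ge2$ identical agents
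\begin{equation}
\dot x_i(t)=Ax_i(t)+\int_{[0,\infty)}\mathrm d\cB(\theta)\,u_i(t-\theta),
\qquad i=1,\dots,N, \label{agents}
\end{equation}
on a fixed weighted directed graph with Laplacian $L=[l_{ij}]$. Suppose that
the graph has a directed spanning tree. Then $L$ has a simple zero eigenvalue,
with eigenvector $\mathbf 1$, and its other eigenvalues
$\lambda_2,\dots,\lambda_N$ have positive real parts. Consensus means that
$\|x_i(t)-x_j(t)\|\to0$ for all $i,j$ and all initial data.

\begin{theorem}\label{th4}
Let $A$, $\cB$, $B$ and $K$ satisfy the hypotheses of Theorem \ref{th3}. Let
the graph have a directed spanning tree, and let
$\mu>\max_{i\ge2}1/(2\operatorname{Re}\lambda_i)$. For all sufficiently small
$\gamma>0$, the protocol $u_i=\mu K\sum_jl_{ij}x_j$ achieves consensus of
(\ref{agents}).
\end{theorem}

\begin{proof}
Let $U\in\mathbf R^{(N-1)\times N}$ have kernel spanned by $\mathbf 1$. Then
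$UL=\tilde LU$ for a matrix $\tilde L$ with eigenvalues
$\lambda_2,\dots,\lambda_N$. The matrix $I/2-\mu\tilde L$ is Hurwitz. By
Lyapunov's theorem, we may multiply $U$ on the left by an invertible matrix so
that $\mu(\tilde L+\tilde L^{*})\ge I$.

The vectors $\tilde x=(U\otimes I)x$ and $\tilde u=(U\otimes I)u$ solve
(\ref{sysinf}) with data $I\otimes A$ and $I\otimes\cB$. For these data and the
operator $I\otimes B$, the gain (\ref{tppf}) is $I\otimes K$. For $t\ge0$ we
have $\tilde u=M(I\otimes K)\tilde x$ with $M=\mu\tilde L\otimes I$. Theorem
\ref{th3} gives $\tilde x\to0$, which is consensus.
\end{proof}

The consensus statement in \cite[Theorem 2]{zc} concerns matrices and finitely
many delays, and it requires $\mu\ge\max_{i\ge2}1/\operatorname{Re}\lambda_i$.

\section{Three Illustrative Examples}\label{s6}

\subsection{A String with Several Input Delays}

Let $\chi$ be the indicator of a nonempty open subinterval $\Omega$ of
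$(0,\pi)$, and consider
\[
w_{tt}=w_{rr}+\chi(r)\sum_{j=1}^p\beta_ju(t-\tau_j,r),\qquad w(t,0)=w(t,\pi)=0 .
\]
On the energy space the group is unitary, with eigenvalues $\mathrm ik$,
$k\in\mathbf Z\setminus\{0\}$. Let $v$ have coefficients $v_k$ in the
orthonormal eigenbasis. For $T$ a multiple of $2\pi$, Parseval's identity gives
\[
\langle Wv,v\rangle=\frac T\pi\sum_{k\ne0}|v_k|^2
\Big|\sum_j\beta_j\e^{\mathrm ik\tau_j}\Big|^2\int_\Omega\sin^2kr\dd r .
\]
The integrals are bounded above and bounded away from zero. By Theorem
\ref{th2}, a bounded static gain stabilizes the string exponentially if and
only if
\[
\inf_{k\ge1}\Big|\sum_j\beta_j\e^{\mathrm ik\tau_j}\Big|>0 .
\]
No undelayed term is required. For instance, if one $|\beta_j|$ exceeds the sum
of the others, the condition holds for all values of the delays.

\subsection{A Plant without a Low Riccati Gain}\label{ex2}

Let $\mathbf H=\mathbf U=L^2(\mathbf R)$ and $w(r)=1+|r|$. Let $\chi$ be the
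indicator of $\bigcup_{k\in\mathbf Z}[2k,2k+1]$, and consider
\[
x_t+x_r=\frac{w'(r)}{w(r)}\,x+\chi(r)u(t-h,r).
\]
The group is $(\e^{At}v)(r)=w(r)v(r-t)/w(r-t)$, so $\|\e^{At}\|\le1+|t|$. With
$B$ as in (\ref{B}), the operator $\e^{-At}BB^{*}\e^{-A^{*}t}$ is
multiplication by
\[
\chi(r+h+t)\,\frac{w(r)^2}{w(r+h+t)^2}.
\]
For $T=2$ this gives $W\ge(3+h)^{-2}I$. Theorem \ref{th1} therefore yields
stabilizing gains of norm $O(\gamma)$, for every $h$.

The design (\ref{P}) behaves differently. The operator $Q(\infty)$ is
multiplication by a function which, for $r\ge0$, is at most
$\int_0^\infty w(r)^2w(r+t)^{-2}\dd t=1+r$. Hence $P$ is multiplication by a
function that is at least $1/3$ on $[0,2]$. The multiplier $BB^{*}$ is at least
$(1+h)^{-2}$ on a subset of $[0,2]$ of measure one. It follows that
$\|F\|\ge1/(3+3h)$ for every $\gamma>0$. Thus $F$ does not tend to zero, and the
low gain property on which the truncation in \cite{zc} rests fails.

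\subsection{A Delay with Infinite Mean}

Consider
\[
\ddot y(t)=\frac12\int_0^\infty(1+\theta)^{-3/2}u(t-\theta)\dd\theta .
\]
The integral $\int\e^{-A\theta}\dd\cB(\theta)$ diverges. Here $S=0$, and
(\ref{B0}) with $V=0$ gives $B=[0,\ 1]^{*}$. Theorem \ref{th3}, with $\tau=0$
and $M=1$, shows that $u=-\gamma^2y-2\gamma\dot y$ is stabilizing for all small
$\gamma>0$.

\section{Conclusion}\label{s7}

The stabilization theorem of Zhou and Cong needs neither a finite-dimensional
state nor bounded delays. With finitely many delays, a gain built from a null
control shifts the exponent of any exactly controllable group by a prescribed
small amount. Under Assumption \ref{a2}, static feedback therefore stabilizes
every stabilizable plant. Under Assumption \ref{a3} and exact controllability,
the TPPF tolerates every kernel of finite total variation.

We have not treated unbounded input operators, or semigroups that lack the
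splitting in Assumption \ref{a2} and are not covered by Theorem \ref{th1}. For
unbounded delays we give no decay rate, and we prove necessity of the
controllability condition only in finite dimensions.

\section*{Appendix}

\subsection*{A1. Proof of Lemma \ref{l1}}

For $t\ge t_0$ and every real $r$,
\begin{align*}
X(t-r)={}&\e^{A(t-t_0)}X(t_0-r)
+\sum_i\int_{t_0}^t\e^{A(t-s)}B_iG(s-\tau_i-r)\dd s\\
&+\mathbf 1_{(t_0,t]}(r)\,\e^{A(t-r)} .
\end{align*}
Indeed, for $r\le t_0$ this is the variation of constants formula for $X$. For
$t_0<r\le t$ it is the definition (\ref{X}), and for $r>t$ all terms vanish.

Let $w:\mathbf R\to\mathbf H$ be continuous. Apply the identity to $w(r)$ and
integrate over $r$. Only a bounded set of $r$ contributes, because $X$ and $G$
have compact support. We find that $v=X*w$ and $u=G*w$ solve
\[
\dot v(t)=Av(t)+\sum_iB_iu(t-\tau_i)+w(t),\qquad t\in\mathbf R .
\]

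Now take $\xi(t)=\e^{(A-\gamma)t}\xi_0$ and $w=\gamma\xi$. Then
$\dot\xi=A\xi-w$, so $x=\xi+v$ and $u$ solve (\ref{sys}) on $\mathbf R$. Since
$\xi(t-\theta)=\e^{(\gamma-A)\theta}\xi(t)$, we have $v=Y\xi$ and $u=Z\xi$.
With $\xi_0=(I+Y)^{-1}x_0$, this gives $x(t)=E(t)x_0$ and $u=Kx$.\qed

\subsection*{A2. Proof of Lemma \ref{l2}}

(a) The group grows at most polynomially, so $Q:=Q(\infty)$ is bounded. Let
$(A,B)$ be exactly controllable on $[0,T]$, and put $v(t)=\e^{-A^{*}t}v_0$. For
every $t$,
\[
\int_t^{t+T}\|B^{*}v\|^2\ge C^{-1}\|v(t)\|^2\ge C^{-1}\int_t^{t+T}\|v\|^2 .
\]
Let $\ell=T\lceil1/\gamma\rceil$, so that $T\le\gamma\ell\le2T$. Summing over
consecutive intervals and using the boundedness of $\e^{St}$ on $\mathbf R$, we
get
\[
\langle Qv_0,v_0\rangle\ge C^{-1}\int_0^\ell\|v(t)\|^2\dd t
\ge C^{-1}\int_0^\ell\|\e^{-\cN^{*}t}v_0\|^2\dd t .
\]
An $\mathbf H$-valued polynomial $y$ of degree less than $n$ satisfies
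$\ell\|y(0)\|^2\le n^2\int_0^\ell\|y\|^2$, as its Legendre expansion shows.
Hence $Q\ge(C\gamma)^{-1}I$.

(b) A shift of the integration variable gives
\begin{equation}
\e^{-\gamma t}\e^{-At}Q\e^{-A^{*}t}=Q-Q(t),\qquad t\ge0. \label{shift}
\end{equation}
Put $E(t)=Q\e^{-(A^{*}+\gamma)t}P$. Multiplying (\ref{shift}) by $\e^{At}$ on
the left and by $P$ on the right yields
$E(t)=\e^{At}+\int_0^t\e^{A(t-s)}BFE(s)\dd s$. Thus $E(t)=\e^{(A+BF)t}$.
Equation (\ref{shift}) also gives
\[
\langle PE(t)x,E(t)x\rangle=\e^{-\gamma t}\langle(Q-Q(t))Px,Px\rangle .
\]
For $x$ in the domain of $A$, differentiate at $t=0$ and write $y=B^{*}Px$. The
result is $2\langle Px,(A+BF)x\rangle=-\gamma\langle Px,x\rangle-\|y\|^2$.
Consequently,
\[
2\langle Px,(A-BMB^{*}P)x\rangle
=-\gamma\langle Px,x\rangle+\|y\|^2-\langle(M+M^{*})y,y\rangle
\le-\gamma\langle Px,x\rangle .
\]
Integration along $\Phi$ and density of the domain give the first bound. The
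second follows from the first and (a).

(c) By the formula for $E$, we have
$K=-B^{*}\e^{-(A^{*}+\gamma)\tau}P\e^{-A\tau}$. By (\ref{shift}),
$\e^{-A\tau}Q=(Q-Q(\tau))\e^{(A^{*}+\gamma)\tau}$. Therefore
\[
KQ=-B^{*}+\Theta,\qquad\Theta=B^{*}\e^{-A^{*}\tau}PQ(\tau)\e^{A^{*}\tau}.
\]
Since $Q(\tau)$ is bounded uniformly in $\gamma$, part (a) gives
$\|\Theta\|\le C\gamma$.\qed

\subsection*{A3. Proof of Lemma \ref{l3}}

For $a>0$, let $\cB_a$ be the restriction of $\cB$ to $[0,a]$, and put
$D=\int_{(a,\infty)}\e^{-S\theta}\dd\cB(\theta)$. Since $\e^{St}$ is bounded, we
can fix $a$ so large that $|\cB|((a,\infty))+\|D\|\le\varepsilon/2$. We have
$\e^{-A\theta}=\e^{-\cN\theta}\e^{-S\theta}$, and $\e^{-\cN\theta}-I$ is $\cN$
times a polynomial in $\theta$ and $\cN$. So (\ref{B0}) gives a bounded $V_1$
with
\begin{equation}
\int\e^{-A\theta}\dd\cB_a(\theta)-B=\cN V_1-D. \label{V1}
\end{equation}

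Next we realize $\cN V_1$ by a kernel of small total variation. For $\ell>0$,
the operator $I-\e^{-\cN\ell}$ is nilpotent, so the logarithmic series
terminates:
\[
\ell\cN=\sum_{j=1}^{n}\frac1j\,(I-\e^{-\cN\ell})^j
=\sum_{j=0}^{n}b_j\e^{-\cN j\ell}.
\]
The numbers $b_j$ depend only on $n$. The kernel
\[
\Delta_1=\frac1\ell\sum_{j=0}^{n}b_j\e^{Sj\ell}V_1\,\delta_{j\ell}
\]
therefore satisfies $\int\e^{-A\theta}\dd\Delta_1(\theta)=\cN V_1$. Its total
variation is $O(1/\ell)$, and we fix $\ell$ so that it is at most
$\varepsilon/2$.

Set $\Delta=(\cB-\cB_a)-D\delta_0+\Delta_1$, which has total variation at most
$\varepsilon$. The kernel
\[
\mathcal D=\cB-B\delta_0-\Delta=\cB_a-B\delta_0+D\delta_0-\Delta_1
\]
has compact support, and $\int\e^{-A\theta}\dd\mathcal D(\theta)=0$ by
(\ref{V1}). Hence
\[
\phi(t)=\int_{[0,t]}\e^{A(t-\theta)}\dd\mathcal D(\theta)
\]
is bounded and vanishes for large $t$. By Fubini's theorem,
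$(\phi*u)(t)=\int_0^t\e^{A(t-s)}(\mathcal D*u)(s)\dd s$, which is the
claim.\qed

\end{document}
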